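# THE PRICE OF 1-BIT FEEDBACK IN LOG-CONCAVE GENERALIZED LINEAR BANDITS, UP TO AN ABSOLUTE CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensors, inspections and posted prices often reveal only whether a reward exceeds a threshold. We determine how much this restriction can cost in best arm identification for generalized linear bandits with log-concave one-parameter rewards, such as Gaussian, exponential, Poisson and binomial rewards. Let $\bar p_k$ be the probability of the rarer bit on arm $k$. Any full-feedback strategy that pulls arm $k$ a total of $N_k$ times can be replaced by a 1-bit strategy with the same error probability and at most $C\sum_k\mathbb E[N_k]/\bar p_k$ expected pulls. The constant $C$ is absolute. The bound holds at every confidence level, has no additive term, and needs no bound on the parameter or on the curvature of the link. The factor $1/\bar p_k$ is necessary for every continuous family and every threshold. With adaptive thresholds, the factor becomes an absolute constant after a logarithmic search on each arm used.

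**Keywords:** generalized linear bandits, best-arm identification, 1-bit feedback, log-concavity, Bernoulli factory.

## 1 INTRODUCTION

Suppose that the reward $Y_k$ of each arm follows a generalized linear model, but a pull reveals only $\mathbf 1\{Y_k\le\gamma_k\}$. The learner must still find an arm whose mean reward is within $\epsilon$ of the best, with probability $1-\delta$.

Anonymous (2027) introduced this problem and stated upper and lower bounds on the expected number of pulls. Their ratio is $\log(1/\delta)$ times a product of dimension, curvature and design constants. That paper asks whether the gap can be closed, and whether thresholds can be chosen together with the arms. We study the following form of these questions: *Can a 1-bit learner match the best full-feedback learner up to an absolute constant, on every instance and at every confidence level?*

For log-concave families, the answer is yes whenever both bits have probability at least a fixed constant. The proof turns bits into one exact draw from the unknown reward distribution, at a cost that is uniform over all such families and all parameters.

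### 1.1 Related Work

#### 1.1.1 Best Arm Identification in Generalized Linear Bandits

The algorithm of Anonymous (2027) builds on Kazerouni & Wein (2021). Sharper results for logistic bandits appear in Jun et al. (2021) and Ochoa Rivera & Tewari (2024). The optimal coefficient of $\log(1/\delta)$ as $\delta\to0$ is known in great generality (Garivier & Kaufmann, 2016; Degenne & Koolen, 2019; Degenne & Serré, 2026). That theory already addresses the extra logarithm in the limit, on a fixed instance. It does not determine the optimal cost at a given $\delta$, where terms depending on the dimension or the number of arms may dominate. Our comparison with full feedback includes all of these terms.

#### 1.1.2 Communication-Constrained and Quantized Bandits

Hanna et al. (2022) preserve regret guarantees with a few bits per reward. Luong et al. (2026) study 1-bit identification for unstructured arms of variance at most $\sigma^2$, and show that a factor $\log(\sigma/\Delta)$ is unavoidable at gap $\Delta$. Lau & Scarlett (2026) obtain optimal 1-bit mean estimation rates under moment conditions. These works use adaptive queries and match specific rates. We also allow fixed thresholds, and we compare with every full-feedback strategy on every instance.

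#### 1.1.3 One-Bit Estimation and Exact Simulation

Kipnis & Duchi (2022) and Shah et al. (2025) describe the asymptotic efficiency of estimation from bits. Exact sampling from coins of unknown bias is the subject of Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005). We borrow three ideas from that literature:

- envelopes that are monotone in reverse time (Łatuszyński et al., 2011);
- bias correction to obtain a finite expected running time (Holtz et al., 2011);
- exponential clocks that make an estimation error parameter-free (Huber, 2017).

Li & Liu (2026) reproduce one experiment exactly from another, at a cost governed by ratios of KL divergences, in order to compare experiments under large budgets. Our bound concerns a single draw, and its constant does not depend on the experiment.

### 1.2 Our Contributions and Paper Outline

- **Fixed thresholds.** One full observation of arm $k$ costs at most $C/\bar p_k$ bits. For continuous families, this is optimal up to the value of $C$. When the $\bar p_k$ are bounded below, our upper and lower sample-complexity bounds match up to a constant for all $\epsilon$, $\delta$, features and parameters.
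- **Adaptive thresholds.** The factor $1/\bar p_k$ can be removed by a logarithmic search. This holds even for discrete rewards that admit no balanced threshold.
- **Sharp constants and scope.** For Gaussian rewards, the worst-case ratio of characteristic times is exactly $1/\min_k\bar p_k$ with fixed thresholds and exactly $2$ with adaptive ones. No absolute constant is possible if we drop log-concavity or allow two-parameter families.

Section 2 gives the model, Section 3 the algorithm, and Section 4 the guarantees. Section 5 treats examples and Section 6 concludes. The proofs are in the appendix.

## 2 PROBLEM SETUP

There are $K$ arms with known features $V_k\in\mathbb R^{1\times m}$. The unknown parameter $\theta$ lies in a known set $\Theta\subseteq\mathbb R^m$. The reward of arm $k$ has law $P_{V_k\theta}$, where $P_\eta$ has density

$$h(y)\exp(\eta y-\phi(\eta)),\qquad \eta\in I=\{\eta:\phi(\eta)<\infty\}.$$

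Its mean is $\mu_k(\theta)=\phi'(V_k\theta)$. We require only that $V_k\theta\in I$ for all $k$ and all $\theta\in\Theta$. A strictly monotone sufficient statistic reduces to this form by a change of variables.

**Assumption 1 (Log-concavity).** The family is nondegenerate. Either $h$ is a log-concave function on $\mathbb R$ (the *continuous case*), or $h$ is a log-concave sequence supported on an interval of $\mathbb Z$ (the *lattice case*).

This covers Gaussian rewards of known variance, gamma rewards of known shape at least one, and Bernoulli, binomial, Poisson and geometric rewards.

Every pull generates a fresh reward $Y$. We compare three kinds of feedback:

- **Full feedback** reveals $Y$.
- **Fixed thresholds** reveal $\mathbf 1\{Y\le\gamma_k\}$, for a given $\gamma_k$ at which both bits are possible.
- **Adaptive thresholds** reveal $\mathbf 1\{Y\le\gamma\}$, for a $\gamma$ chosen before the pull.

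For fixed thresholds, put

$$p_k(\theta)=P_{V_k\theta}(Y\le\gamma_k),\qquad \bar p_k(\theta)=\min\{p_k(\theta),1-p_k(\theta)\}.$$

Strategies may randomize, and only pulls are counted.

**Definition 2.** Let $\epsilon\ge0$ and $\delta\in(0,1)$. A strategy with stopping time $\tau$ and recommendation $\hat a$ is $(\epsilon,\delta)$-PAC if, for every $\theta\in\Theta$, it stops almost surely and

$$\mathbb P_\theta\big(\max_k\mu_k(\theta)-\mu_{\hat a}(\theta)>\epsilon\big)\le\delta.$$

**Definition 3.** For nonempty $\Theta_0\subseteq\Theta$, let

$$\mathcal N_{\rm full}(\Theta_0)=\inf\ \sup_{\theta\in\Theta_0}\mathbb E_\theta[\tau],$$

where the infimum is over full-feedback strategies that are $(\epsilon,\delta)$-PAC on all of $\Theta$. Define $\mathcal N_{\rm fix}$ and $\mathcal N_{\rm ad}$ in the same way for fixed and adaptive thresholds.

A singleton $\Theta_0$ gives the instance-wise complexity, and $\Theta_0=\Theta$ gives the minimax complexity.

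We use this benchmark in place of the hardness $\mathcal H_\epsilon$ of Anonymous (2027), which is a sum over arms with gap at least $\epsilon$. That sum vanishes when all gaps are below $\epsilon$, and it grows when a suboptimal arm is duplicated. It therefore cannot describe the optimal cost on all instances. Our proofs use no result from that paper.

Throughout, $C$ denotes an absolute constant that may change from line to line, unless another dependence is stated.

## 3 THE PROPOSED ALGORITHM

The algorithm runs a full-feedback strategy and supplies each requested reward from fresh bits.

### 3.1 A Log-Odds Estimator under 1-Bit Data

Consider a coin with unknown log-odds $v$, and give each flip an independent $\mathrm{Exp}(1)$ duration. Let $t_j^1$ and $t_j^0$ be the times of the $j$th head and the $j$th tail. Lemma 13 shows that

$$U_j:=\log(t_j^0/t_j^1)=v+\sum_{i\ge j}\zeta_i/i,\tag{1}$$

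where the $\zeta_i$ are independent with density $e^{-|z|}/2$. In particular, the law of the error does not depend on $v$.

### 3.2 Envelopes for the Reward Density

At level $j$, we evaluate the target density at $U_j$, correct its second-order bias, and subtract a small margin. The resulting envelopes increase in conditional expectation. Sampling from their increments gives an exact draw.

This step is cheap when the coin is balanced. For an unbalanced threshold, we pool about $1/\bar p_k$ pulls into one flip, which records whether the rare bit occurred. The main structural fact, Lemma 15, is that the reward density on either side of the threshold is smooth in the log-odds of this pooled coin. The bounds are uniform over the pool size, the threshold and the family.

### 3.3 Algorithm

**Algorithm 1: 1BIT-REPLAY.** The input is a full-feedback strategy $\mathcal S$. Repeat:

1. If $\mathcal S$ stops, return its recommendation. Otherwise, let $k$ be the arm it requests.
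2. With fixed thresholds, set $x_k=\gamma_k$. With adaptive thresholds, set $x_k$ by calling SELECTTHRESHOLD on the first request for arm $k$.
3. Call DRAWREWARD on arm $k$ at $x_k$, and pass the result to $\mathcal S$.

The subroutines are given in Appendix A.

## 4 THEORETICAL GUARANTEES

Assumption 1 holds in this section. Let $N_k$ be the number of pulls of arm $k$ made by $\mathcal S$ under full feedback.

**Theorem 4 ($(\epsilon,\delta)$-PAC correctness).** *For every $\theta\in\Theta$, the history seen by $\mathcal S$ inside 1BIT-REPLAY has the same law as under full feedback. If $\mathcal S$ is $(\epsilon,\delta)$-PAC, so is 1BIT-REPLAY.*

**Proposition 5 (Lower bounds).**

*(a) For every problem, $\mathcal N_{\rm full}\le\mathcal N_{\rm ad}\le\mathcal N_{\rm fix}$.*

*(b) Fix any continuous family, any threshold $\gamma$ inside its support, any $\eta\in I$ and any $\delta\le1/4$. There are a two-arm problem with both thresholds equal to $\gamma$, a tolerance $\epsilon>0$, and a parameter $\theta^*$ with $V_1\theta^*=\eta$, for which one full observation of arm 1 suffices but*

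$$\mathcal N_{\rm fix}(\{\theta^*\})\ge\frac1{8\,\bar p_1(\theta^*)}.$$

**Theorem 6 (Upper bound with an absolute constant).** *There is an absolute constant $C$ such that the following hold for every family satisfying Assumption 1, every full-feedback strategy $\mathcal S$ and every $\theta\in\Theta$.*

*(a) With fixed thresholds, 1BIT-REPLAY satisfies*

$$\mathbb E_\theta[\tau]\le C\sum_{k=1}^K\frac{\mathbb E_\theta[N_k]}{\bar p_k(\theta)}.\tag{2}$$

*(b) Suppose that $V_k\Theta$ lies in a known compact interval $I_k\subset I$, and put $\ell_k=\int_{I_k}\sqrt{\phi''(\eta)}\,d\eta$. With adaptive thresholds, 1BIT-REPLAY satisfies*

$$\mathbb E_\theta[\tau]\le C\sum_{k=1}^K\Big(\mathbb E_\theta[N_k]+\mathbb P_\theta(N_k\ge1)\log(2+\ell_k)\Big).\tag{3}$$

Taking the infimum over $\mathcal S$ gives two-sided bounds.

**Corollary 7.** *Let $\bar p=\inf_{k,\,\theta\in\Theta_0}\bar p_k(\theta)>0$. For all $\epsilon$ and $\delta$,*

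$$\mathcal N_{\rm full}(\Theta_0)\le\mathcal N_{\rm fix}(\Theta_0)\le\frac C{\bar p}\,\mathcal N_{\rm full}(\Theta_0).$$

*In the setting of Theorem 6(b), for every $\Theta_0$,*

$$\mathcal N_{\rm full}\le\mathcal N_{\rm ad}\le C\mathcal N_{\rm full}+C\min\{K,\mathcal N_{\rm full}\}\log(2+\max_k\ell_k).$$

The bounds stated by Anonymous (2027) differ by a factor of order

$$\frac{\kappa^2R^2k_\mu^2L^2md}{c_\mu^4\lambda_1}\log\frac1\delta$$

in that paper's notation, where $c_\mu\le\phi''\le k_\mu$ and $\lambda_1$ is a design eigenvalue. Under Assumption 1, our bounds differ by $C/\bar p$. If $\|V_k\|\le L$ and $\|\theta\|\le S$, as assumed there, we can take $\ell_k\le2LS\sqrt{k_\mu}$. These constants then enter (3) only through an additive logarithm.

## 5 EXAMPLES

**Gaussian rewards.** For $\theta$ with a unique best arm, the usual characteristic time is defined by

$$1/T^*(\theta)=\sup_w\inf_{\lambda\in{\rm Alt}(\theta)}\sum_a w_a\,{\rm KL}_a(\theta,\lambda).$$

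Here $w$ is a finitely supported distribution on actions, and ${\rm KL}_a$ is the divergence of the feedback from action $a$. The set ${\rm Alt}(\theta)$ consists of the parameters at which another arm is strictly better. With adaptive thresholds, an action is an arm together with a threshold.

**Proposition 8.** *For unit-variance Gaussian rewards, with $\bar p=\min_k\bar p_k(\theta)$,*

$$T^*_{\rm fix}\le T^*_{\rm full}/\bar p,\qquad T^*_{\rm ad}\le2\,T^*_{\rm full}.$$

*Both factors are best possible, the first for every $\bar p\in(0,1/2]$, already with four arms and $m=2$.*

The ratio of full to censored Fisher information is $\pi/2$ at the median. It is asymptotic to $1/(2\bar p\log(1/\bar p))$ as $\bar p\to0$. Censored Fisher information can therefore understate the price by an unbounded factor.

**Other exponential families.** The model of Anonymous (2027) allows any base measure and a $d$-dimensional sufficient statistic. In that generality the constant must depend on the model.

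**Proposition 9.** *In each of the following classes, $\mathcal N_{\rm ad}(\{\theta^*\})/\mathcal N_{\rm full}(\{\theta^*\})$ is unbounded, even over instances that admit thresholds with all $\bar p_k(\theta^*)\ge1/4$:*

*(a) one-parameter families with finite support;*

*(b) Gaussian rewards with unknown mean and variance.*

*(c) For any $d$, suppose that $\Theta$ is a closed ball and each $V_k\Theta$ lies in the interior of the natural parameter space. Suppose also that $\theta\mapsto(p_k(\theta))_k$ is injective on $\Theta$ and that the summed censored Fisher matrix is nonsingular there. Then $\mathcal N_{\rm fix}\le C'\mathcal N_{\rm full}$, where $C'$ depends on the model but not on $\epsilon$, $\delta$ or $\Theta_0$.*

Part (c) is a routine by-product of the sampler, included to show what remains true without Assumption 1.

## 6 CONCLUSION

In log-concave generalized linear bandits, the cost of a fixed threshold is controlled by the probability of its rarer bit. If that probability is bounded below, 1-bit and full-feedback identification have the same optimal expected cost up to a constant, at every confidence level. Adaptive thresholds achieve this after a logarithmic search. Every bound on expected full-feedback sample complexity for these families thus yields a 1-bit bound.

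## REFERENCES

Anonymous. Best arm identification in generalized linear bandits with 1-bit feedback. Submission to ICLR, 2027.

R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

O. A. Hanna, L. Yang and C. Fragouli. Solving multi-arm bandit using a few bits of communication. *AISTATS*, 2022.

O. Holtz, F. Nazarov and Y. Peres. New coins from old, smoothly. *Constructive Approximation*, 33, 2011.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25, 2016.

M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 50, 2017.

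K.-S. Jun, L. Jain, B. Mason and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.

S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1963.

R. M. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.

E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

A. Kazerouni and L. M. Wein. Best arm identification in generalized linear bandits. *Operations Research Letters*, 49, 2021.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

A. Kipnis and J. C. Duchi. Mean estimation from one-bit measurements. *IEEE Transactions on Information Theory*, 68, 2022.

K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 38, 2011.

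I. Lau and J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.

Z. Li and T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.

K. Luong, D. T. Son, H. Ta, H. T. Tran and T. Q. Dam. Nearly optimal fixed-confidence best-arm identification with 1-bit feedback. arXiv:2610.02771, 2026.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

E. Ochoa Rivera and A. Tewari. Near optimal pure exploration in logistic bandits. arXiv:2410.20640, 2024.

J. Shah, M. Cardone, C. Rush and A. Dytso. Generalized linear models with 1-bit measurements: Asymptotics of the maximum likelihood estimator. *ICASSP*, 2025.

## A DETAILED ALGORITHMIC SUBROUTINES

Each subroutine acts on a single arm, whose natural parameter we denote by $\eta$. Every step uses fresh pulls.

### A.1 Draw a Reward

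**Algorithm 2: DRAWSIDE.** The input is a threshold $\gamma$ and one of its two sides.

1. Pull at $\gamma$ until the bit changes. Let $M$ be the length of the first run, and let $o$ be the new bit.
2. Define a *pooled flip* as $M$ pulls, counted as heads if at least one of them equals $o$. Let $q$ be its probability of heads.
3. Make six pooled flips. Unless they read HHHTTT, return to step 1.
4. Run the sampler of Lemma 13 on pooled flips. Its target is the law of $Y$ conditioned on the requested side, parametrized by the log-odds of $q$ as in Lemma 15.

Call a point $x$ *heavy* if $P_{\eta'}(Y=x)\ge1/8$ for some $\eta'\in I$. This property depends only on the known family. Heavy points occur only in the lattice case, where they include every finite endpoint of the support.

**Algorithm 3: DRAWREWARD at $x$.** If thresholds are fixed, or if $x$ is not heavy, pull once at $x$ and call DRAWSIDE for the observed side.

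Otherwise, write $p_-=P_\eta(Y<x)$ and $p_+=P_\eta(Y>x)$. Test these two events on independent pulls, using thresholds $x-\frac12$ and $x+\frac12$.

- If the first event occurs, draw from $Y\mid Y<x$ using DRAWSIDE.
- If only the second occurs, draw from $Y\mid Y>x$.
- If neither occurs, draw from $Y\mid Y>x$ with probability
$$w=\frac{p_-p_+}{(1-p_-)(1-p_+)},$$
and return $x$ otherwise. Lemma 11 constructs the required $w$-coin.

### A.2 Select a Threshold

Define

$$\pi(x)=\begin{cases}P_\eta(Y\le x)\,P_\eta(Y\ge x)&\text{if $x$ is heavy},\\ P_\eta(Y\le x)\,P_\eta(Y>x)&\text{otherwise}.\end{cases}$$

Two pulls produce an event of probability $\pi(x)$.

We use the following case of noisy binary search (Karp & Kleinberg, 2007). Given coins with biases $F_1\le\dots\le F_n$, put $F_0=0$ and $F_{n+1}=1$. With $O(\log(n+1))$ expected flips and probability at least $3/4$, one can find an index $i$ such that $[F_{i-1},F_i]$ meets $[1/4,3/8]$.

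**Algorithm 4: SELECTTHRESHOLD on arm $k$.**

1. Choose $n\le1+4\ell_k$ parameters such that every point of $I_k$ is within distance $1/8$ of one of them, in the metric $\int\sqrt{\phi''}$. Let $y_1\le\dots\le y_n$ be medians of their laws, taken in the support.
2. Run noisy binary search on the coins $F_i=P_\eta(Y\le y_i)$, obtaining an index $i$.
3. If $i\le n$, return $y_i$ with probability $\pi(y_i)$. If nothing is returned, go back to step 2.

## B DETAILED THEORETICAL ANALYSIS

### B.1 Correctness

*Proof of Theorem 4.* All subroutines stop almost surely, by Lemmas 10–12. By Lemmas 13 and 15, step 4 of DRAWSIDE has the requested law for every value of $(M,o)$. So DRAWSIDE is exact.

The first branch of DRAWREWARD selects each side with its true probability. The heavy branch selects the lower side with probability $p_-$, and the upper side with probability

$$(1-p_-)p_++(1-p_-)(1-p_+)w=p_+.$$

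It returns $x$ with the remaining probability. Thus, conditionally on the entire past, each call on arm $k$ returns a draw from $P_{V_k\theta}$. Induction on the number of calls proves the theorem. ∎

### B.2 Information-Theoretic Lower Bound

*Proof of Proposition 5.* A full-feedback learner can threshold its own observations, and an adaptive learner can use the fixed thresholds. This proves (a).

For (b), suppose that $p=P_\eta(Y>\gamma)\le1/2$. The other case is symmetric. Choose $c$ inside the support with $P_\eta(Y\le c)\le\delta$. By Lemma 14(ii), applied at threshold $c$, there is $\eta'<\eta$ with $P_{\eta'}(Y>c)\le\delta$.

Take $V_1=(1,0)$ and $V_2=(0,1)$. Let $\Theta$ consist of $\theta^*=(\eta,\eta')$ and $\theta'=(\eta',\eta)$, and take $0<\epsilon<\phi'(\eta)-\phi'(\eta')$. Comparing one reward of arm 1 with $c$ is $(\epsilon,\delta)$-PAC.

Under either parameter, a pull of either arm exceeds $\gamma$ with probability at most $p$. The two runs of a 1-bit strategy can therefore be coupled to agree for $t$ pulls with probability at least $1-tp$. The correct answers differ, so any PAC strategy satisfies

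$$\mathbb P_{\theta^*}(\tau\le t)\le\delta+\mathbb P_{\theta'}(\tau\le t,\ \hat a=1)+tp\le2\delta+tp.$$

Hence $\mathbb E_{\theta^*}[\tau]\ge\sum_{t\ge0}(1/2-tp)_+\ge1/(8p)$. ∎

### B.3 Stopping-Time Upper Bound

**Lemma 10.** *If the rarer bit at $\gamma$ has probability $\bar p$, then DRAWSIDE uses at most $C/\bar p$ expected pulls.*

*Proof.* Call one pass through the algorithm a trial. Given $(M,o)$, step 4 is reached with probability $q^3(1-q)^3$. By Lemmas 13 and 15, it then costs at most $CM/(q^3(1-q)^3)$ expected pulls. These factors cancel, so a trial costs at most $CM$ in conditional expectation. Moreover,

$$\mathbb E[M]=\frac{\bar p}{1-\bar p}+\frac{1-\bar p}{\bar p}\le\frac2{\bar p}.$$

It remains to bound the success probability of a trial. Put $z_j=(1-\bar p)^j$. With probability $z_j-z_{j+1}$, we have $M=j$ and $o$ is the rarer bit (fix either bit if $\bar p=1/2$). In this case $q=1-z_j$.

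The intervals $(z_{j+1},z_j]$ for $j\ge1$ cover $(0,1/2]$. Those meeting $[1/8,1/4]$ have total length at least $1/8$. Since $z_j\le2z_{j+1}$, they satisfy $z_j\in[1/8,1/2]$, and hence $q(1-q)\ge1/16$. A trial therefore succeeds with probability at least $2^{-15}$.

The trials are independent and identically distributed, so Wald's identity finishes the proof. ∎

**Lemma 11.** *With adaptive thresholds, DRAWREWARD at $x$ uses at most $C/\pi(x)$ expected pulls.*

*Proof.* If $x$ is not heavy, this follows from Lemma 10. Suppose that $x$ is heavy. We have

$$w=P_\eta(Y<x\mid Y\le x)\,P_\eta(Y>x\mid Y\ge x).$$

The first factor is nonincreasing in $\eta$, and the second is nondecreasing. Both are at most $7/8$ at a parameter where $x$ has mass at least $1/8$. Hence $w\le7/8$ for every $\eta$.

Repeat the pair of tests until both events occur or neither does, and record heads if both occur. This gives a coin of bias $t=w/(1+w)\le7/15$. Since $\pi(x)=(1-p_-)(1-p_+)$, one flip of it costs at most $2/\pi(x)$ expected pulls.

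Huber (2016) shows that, given $c>1$ and $\alpha>0$ with $ct\le1-\alpha$, a $ct$-coin can be produced from at most $9.5c/\alpha$ expected flips of a $t$-coin. Apply this with $c=2$ and $\alpha=1/15$. Now

$$w=\frac t{1-t}=\sum_{j\ge1}2^{-j}(2t)^j.$$

To obtain a $w$-coin, draw $j$ with probability $2^{-j}$ and require $j$ consecutive heads of the $2t$-coin. This costs at most $C/\pi(x)$ expected pulls.

By Lemma 10, the calls to DRAWSIDE contribute at most

$$\sum_\pm p_\pm\,\frac{C}{p_\pm(1-p_\pm)}\le\frac{2C}{\pi(x)},$$

where a side of probability zero is omitted. ∎

**Lemma 12.** *For $\eta\in I_k$, SELECTTHRESHOLD uses at most $C\log(2+\ell_k)$ expected pulls. Its output $x$ satisfies $\mathbb E[1/\pi(x)]\le18$.*

*Proof.* For any event $A$,

$$|\partial_\eta P_\eta(A)|=|{\rm Cov}_\eta(Y,\mathbf 1_A)|\le\tfrac12\sqrt{\phi''(\eta)}.$$

So some index $i^*$ satisfies $P_\eta(Y\le y_{i^*})\ge7/16$ and $P_\eta(Y\ge y_{i^*})\ge7/16$.

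If the search succeeds, then $F_{i-1}\le3/8<F_{i^*}$, so $i\le i^*$. This gives $P_\eta(Y\ge y_i)\ge7/16$. Since also $F_i\ge1/4$,

$$\pi(y_i)\ge\tfrac14\big(\tfrac7{16}-\tfrac18\big)=\tfrac5{64}.$$

Each trial therefore returns with some probability $\beta\ge15/256$, which gives the cost bound.

If a trial proposes $y$ with probability $Q(y)$, the output has law $Q(y)\pi(y)/\beta$. Hence $\mathbb E[1/\pi(x)]\le1/\beta\le18$. ∎

*Proof of Theorem 6.* For (a), whether the $j$th call on arm $k$ takes place is determined before the pulls of that call. By Theorem 4, this event has probability $\mathbb P_\theta(N_k\ge j)$. By Lemma 10, the conditional expected cost of the call is at most $C/\bar p_k(\theta)$. Summing over $j$ and $k$ gives (2).

For (b), regard the points $x_k$ as generated in advance from separate pulls, which are charged only if the arm is requested. Conditionally on all these points, $\mathcal S$ still sees its full-feedback law. Thus $N_k$ is independent of $x_k$ and of the cost of finding it. By Lemmas 11 and 12, arm $k$ contributes at most

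$$C\,\mathbb E_\theta[N_k]\,\mathbb E[1/\pi(x_k)]+C\,\mathbb P_\theta(N_k\ge1)\log(2+\ell_k).$$

Summing over $k$ gives (3). ∎

## C AUXILIARY RESULTS

Theorem 6 uses the next lemma only with $r=1$. General $r$ is needed for Proposition 9(c). In this lemma, $|v|$ is the $\ell_1$ norm, $\mathcal L$ is the Laplacian in $v$, and constants depend only on $r$.

**Lemma 13 (Exact sampling of a smooth family).** *Let $(f_v)_{v\in\mathbb R^r}$ be probability densities with a common support, four times continuously differentiable in $v$. Suppose that, for a function $\Lambda\ge1$ and a number $B\ge1$,*

$$|\partial_v^\alpha f_v(y)|\le\Lambda(y)^{|\alpha|}f_v(y)\quad(|\alpha|\le4),\qquad\int\Lambda^4f_v\le Be^{4|v|},\qquad\int\mathcal Lf_v=0.\tag{4}$$

*Given $r$ coins with unknown log-odds vector $v$, one can draw exactly from $f_v$ with at most $C\sqrt B\,e^{3|v|}$ expected flips.*

*Proof.* **Step 1: the estimator.** With the clocks of Section 3.1, the heads and tails of a coin of bias $p$ form independent Poisson processes of rates $p$ and $1-p$. For the arrival times $t_j$ of a Poisson process, the ratios $t_j/t_{j+1}$ are independent with laws ${\rm Beta}(j,1)$. Thus the variables $j\log(t_{j+1}/t_j)$ are independent standard exponentials.

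It follows that the $\zeta_j=j(U_j-U_{j+1})$ are independent standard Laplace variables. Also $U_j\to v$ almost surely. This proves (1), which we apply coordinatewise.

Put

$$\xi_j=U_j-v,\qquad s_j=\sum_{i\ge j}i^{-2}\le2/j,\qquad \mathcal P_jg(v)=\mathbb E\,g(v+\zeta_j/j).$$

The vector $\xi_j$ is symmetric with covariance $2s_j\,{\rm Id}$. For $|t|\le j/2$, each coordinate has moment generating function $\prod_{i\ge j}(1-t^2/i^2)^{-1}\le e^{2t^2s_j}$. Consequently,

$$\mathbb E\,e^{2\sqrt j|\xi_j|}\le C\qquad(j\ge16).\tag{5}$$

**Step 2: increasing envelopes.** Fix $y$ and omit it from the notation. By (4), $f_{v+z}\le f_ve^{\Lambda|z|}$. Taylor's formula and symmetry give a constant $c_0\ge1$ such that, for $j\ge16\Lambda^2$,

$$\begin{aligned}
|\mathcal P_jf-f-j^{-2}\mathcal Lf|&\le c_0\Lambda^4j^{-4}f,\\
|\mathcal P_j\mathcal Lf-\mathcal Lf|&\le c_0\Lambda^4j^{-2}f,\\
|\mathcal P_jf-f|&\le c_0\Lambda^2j^{-2}f.
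\end{aligned}$$

Let $c_1=6c_0$, and let $c_2\ge16rc_0$ be an integer, to be enlarged in Step 3. Define

$$g_j=\mathbf 1\{j\ge c_2\Lambda^2\}\,\big(f-s_j\mathcal Lf-c_1\Lambda^4j^{-2}f\big).$$

This is nonnegative, because $2r/c_2+c_1/c_2^2<1$. For $j\ge c_2\Lambda^2$, we use $s_j-j^{-2}=s_{j+1}$ and $j^{-2}-(j+1)^{-2}\ge j^{-3}$ to obtain

$$g_{j+1}-\mathcal P_jg_j\ge\Lambda^4j^{-3}f\,\big(c_1-3c_0-c_0c_1/c_2\big)\ge0.$$

For smaller $j$, we have $g_j=0$. So $\mathcal P_jg_j\le g_{j+1}$ for all $j$.

The same expansion with $\xi_j$ in place of $\zeta_j/j$, using (5), gives

$$|\mathbb E\,g_j(U_j)-f_v|\le C\Lambda^4j^{-2}f_v.\tag{6}$$

Indeed, for $j\ge c_2\Lambda^2$ the two terms $\pm s_j\mathcal Lf_v$ cancel. For smaller $j$, (6) holds as soon as $C\ge c_2^2$.

**Step 3: controlling the mass.** Let $E_j=\{y:c_2\Lambda(y)^2\le j\}$. Since $\int\mathcal Lf_v=0$, we can bound $|\int_{E_j}\mathcal Lf_v|$ by integrating $r\Lambda^2f_v$ over either $E_j$ or its complement. This yields

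$$\int g_j(v,y)\,dy\le1+\min\Big\{\frac{2r}{c_2},\ \frac{2rc_2Be^{4|v|}}{j^2}\Big\}\le1+\psi_j(v),$$

where

$$\psi_j(v)=\sigma\Big(4|v|+\log\frac{4rc_2B}{j^2}\Big),\qquad\sigma(t)=\frac1{1+e^{-t}}.$$

We claim that $\mathcal P_j\psi_j\ge\psi_{j+1}$ for $j\ge c_2$. Write $\psi_j(v)=\sigma(t)$. We have $|v+z|\ge|v|+\langle{\rm sign}(v),z\rangle$. We also have $|\sigma''|\le\sigma'$, and hence $e^{-|z|}\le\sigma'(t+z)/\sigma'(t)\le e^{|z|}$. These facts give

$$\mathcal P_j\psi_j(v)\ge\mathbb E\,\sigma\big(t+4\langle{\rm sign}(v),\zeta_j\rangle/j\big)\ge\sigma(t)-C\sigma'(t)/j^2,$$

and

$$\psi_{j+1}(v)\le\sigma(t)-\sigma'(t)\big(1-(1+1/j)^{-2}\big)\le\sigma(t)-\sigma'(t)/j.$$

The constant $C$ here does not depend on $c_2$, so taking $c_2\ge C$ proves the claim.

Adjoin a restart symbol $\bot$ to the sample space. For $j\ge c_2$, let $A_j(v,\cdot)$ have density $g_j(v,\cdot)/2$ and an atom of mass $(1-\psi_j(v))/2$ at $\bot$. For $j<c_2$, let $A_j=0$. We have shown that $A_j$ has mass at most one and that $\mathcal P_jA_j\le A_{j+1}$.

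**Step 4: the sampler.** At each level $j\ge2$, if there has been no output, flip until $U_j$ is known. Then produce an output according to the subprobability measure

$$\frac{(A_j-\mathcal P_{j-1}A_{j-1})(U_j,\cdot)}{1-\text{mass of }(\mathcal P_{j-1}A_{j-1})(U_j,\cdot)},$$

with $0/0=0$. With the remaining probability, continue to the next level.

We show by induction that, for every measurable set $F$,

$$\mathbb P(\text{an output in $F$ by level }j\mid U_j,U_{j+1},\dots)=A_j(U_j,F).$$

The increment $\zeta_{j-1}$ is independent of $(U_i)_{i\ge j}$. By the induction hypothesis, earlier levels therefore contribute $\mathcal P_{j-1}A_{j-1}(U_j,F)$. Level $j$ supplies exactly the difference.

By (4)–(6), the measure $\mathbb E\,A_j(U_j,\cdot)$ is within $CBe^{4|v|}/j^2$, in total variation, of the equal mixture of $f_v$ and the point mass at $\bot$. So the output has exactly this mixture as its law. The final level $J$ satisfies

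$$\mathbb P(J>j)\le CBe^{4|v|}/j^2,\qquad\text{and hence}\qquad\mathbb E[J]\le C\sqrt B\,e^{2|v|}.$$

Advancing by one level requires at most one new head and one new tail from each coin. Conditionally on the past, this takes at most $4re^{|v|}$ expected flips. Finally, we restart with fresh flips whenever the output is $\bot$. This doubles the expected cost and gives an exact draw from $f_v$. ∎

For the next two lemmas, translate the threshold to $0$. In the lattice case, place it midway between two integers, so that $Y\in\mathbb Z+\frac12$. Put

$$p=P_\eta(Y>0),\quad u=\log\frac p{1-p},\quad a=\mathbb E_\eta[-Y\mid Y<0],\quad b=\mathbb E_\eta[Y\mid Y>0],\quad D=a+b.$$

Let $\kappa_i^\pm$ be the cumulants of $Y$ conditioned on the two sides. Both conditional laws are exponential families, so

$$\partial_\eta u=D,\qquad\partial_\eta a=-\kappa_2^-,\qquad\partial_\eta b=\kappa_2^+,\qquad\partial_\eta\kappa_i^\pm=\kappa_{i+1}^\pm.\tag{7}$$

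In particular, $a$ is nonincreasing and $b$ is nondecreasing.

**Lemma 14.** *Under Assumption 1:*

*(i) On either side, the conditional moment of $|Y|$ of order $i\le4$ is at most $CD^i$. Moreover, $|d\log D/du|\le1$.*

*(ii) The map $\eta\mapsto u$ is an increasing smooth bijection from $I$ to $\mathbb R$.*

*(iii) If $p=1/2$, then $a/12\le b\le12a$.*

*Proof.* (i) Compare the law of $Y$ given $Y>0$ with the exponential law of mean $b$. In the lattice case, use instead the geometric law on $\{\frac12,\frac32,\dots\}$ with mean $b$. The logarithm of the density ratio is concave. Unless the densities agree, their difference therefore has sign pattern $-,+,-$.

Together with equal means, this implies that every convex function has at least as large an expectation under the comparison law (Karlin & Novikoff, 1963). The comparison law has variance at most $b^2$ and $i$th moment at most $Cb^i$. The negative side is treated in the same way. By (7),

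$$|d\log D/du|=|\kappa_2^+-\kappa_2^-|/D^2\le1.$$

(ii) An integrable log-concave function or sequence has exponentially decaying tails, so $I$ is open. If $\sup I=\infty$, then $u\to\infty$, because $\partial_\eta u\ge b$ and $b$ is positive and nondecreasing. If $\sup I<\infty$, the integral of $h(y)e^{\eta y}$ over $y>0$ diverges at that endpoint by monotone convergence, while the integral over $y<0$ stays bounded. Again $u\to\infty$. The lower endpoint is symmetric.

(iii) The tail function $\bar F(x)=P_\eta(Y>x)$ is log-concave on $\mathbb R$, or on $\mathbb Z$ in the lattice case. Take $x=2a$ in the continuous case, and $x=\lceil2a\rceil\le4a$ in the lattice case, where $a\ge1/2$.

Markov's inequality gives $\bar F(-x)\ge3/4$. Since $\bar F(0)=1/2$, log-concavity gives $\bar F(jx)\le\frac12(2/3)^j$ for integers $j\ge0$. Therefore $b=2\int_0^\infty\bar F\le3x\le12a$. The other inequality follows by reflection. ∎

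**Lemma 15 (Uniform smoothness after pooling).** *For any integer $M\ge1$, let $q=1-(1-p)^M$ and $v=\log(q/(1-q))$. Parametrized by $v\in\mathbb R$, the conditional density of $Y$ on either side satisfies (4) with an absolute constant $B$. The same holds with $1-p$ in place of $p$.*

*Proof.* By Lemma 14(ii), $v$ parametrizes the whole family. Direct differentiation gives

$$\omega:=\frac{du}{dv}=\frac q{Mp}\in(0,1].$$

Use the subscript $0$ for the parameter at which $q=1/2$, and the subscript $*$ for the parameter at which $p=1/2$. Then $\eta_0\le\eta_*$ and $Mp_0\ge1/2$. We first prove that

$$D/\omega\ge D_0/52\qquad\text{for every }\eta\in I.\tag{8}$$

- For $\eta\le\eta_0$, Lemma 14(iii) gives $b_0\le b_*\le12a_*\le12a_0$. Thus $D/\omega\ge a\ge a_0\ge D_0/13$.
- For $\eta_0\le\eta\le\eta_*$, we have $p\ge e^u/2$, and $De^u$ is nondecreasing by Lemma 14(i). Thus
$$D/\omega\ge DMp\ge\tfrac12MDe^u\ge\tfrac12MD_0p_0\ge D_0/4.$$
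At $\eta_*$, this chain shows that $MD_*/2\ge D_0/4$.
- For $\eta\ge\eta_*$, we have $D\ge b_*\ge D_*/13$ and $p\ge1/2$. Thus $D/\omega\ge MD_*/26\ge D_0/52$.

Now put $z=\omega y/D$ and $\chi_i^\pm=\kappa_i^\pm/D^i$. By (8), $|z|\le52|y|/D_0$. By Lemma 14(i), $|\chi_i^\pm|\le C$ for $i\le4$. Since $\partial_v=(\omega/D)\partial_\eta$, the conditional densities $f^\pm$ satisfy

$$\partial_v\log f^\pm=z-\omega\chi_1^\pm.$$

The remaining derivatives are

$$\begin{gathered}
\partial_vp=\omega p(1-p),\qquad\partial_vq=q(1-q),\\
\partial_v\log\omega=1-q-\omega(1-p),\qquad\partial_v\log D=\omega(\chi_2^+-\chi_2^-),\\
\partial_v\chi_i^\pm=\omega\chi_{i+1}^\pm-i\chi_i^\pm\,\partial_v\log D,\qquad\partial_vz=z\,(\partial_v\log\omega-\partial_v\log D).
\end{gathered}$$

None of these formulas contains $M$. Each of the first four derivatives of $\log f^\pm$ is therefore affine in $z$, with coefficients that are fixed polynomials in bounded quantities. So the first condition of (4) holds with $\Lambda(y)=C(1+|y|/D_0)$.

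Since $|\partial_v\log D|\le1$, we have $D\le D_0e^{|v|}$. Lemma 14(i) then gives

$$\int\Lambda^4f_v^\pm\le C(1+D^4/D_0^4)\le Ce^{4|v|}.$$

The last condition of (4) holds because exponential families can be differentiated under the integral sign. Replacing $Y$ by $-Y$ proves the final assertion. ∎

## D PROOFS FOR THE EXAMPLES

Let $\Phi$ be the standard normal distribution function, let $\bar\Phi=1-\Phi$, and let ${\rm kl}$ denote the Bernoulli divergence.

**Lemma 16.** *For all real $x,y$ and all $\Delta>0$,*

$${\rm kl}(\Phi(x),\Phi(y))\ge\Phi(-|x|)\frac{(x-y)^2}2,\qquad{\rm kl}(\Phi(x),\Phi(x\pm\Delta))\le\Phi(\mp x)\frac{\Delta^2}2+\Delta.$$

*Proof.* Put $W=\Phi'/(\Phi\bar\Phi)$. By symmetry and integration in $y$, the first bound follows from

$$(\Phi(y)-\Phi(x))\,W(y)\ge\Phi(-|x|)\,(y-x)\qquad(x\le y).\tag{9}$$

For $x=0$, this says that $G(y)=(2\Phi-1)\Phi'-y\Phi\bar\Phi$ is nonnegative on $[0,\infty)$. We compute

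$$G'=2\Phi'^2-\Phi\bar\Phi,\qquad G''=\Phi'\cdot(2\Phi-1-4y\Phi').$$

The last bracket starts at $0$, tends to $1$, and has derivative $(4y^2-2)\Phi'$. It is therefore first negative and then positive. Since $G'(0)=1/\pi-1/4>0$ and $G'(\infty)=0$, the function $G'$ is first positive and then negative. As $G(0)=G(\infty)=0$, we obtain $G\ge0$.

Moreover, $(\log W)'=G/(\Phi\bar\Phi)$ and $W$ is even. Hence $W\ge W(0)=\sqrt{8/\pi}$.

For $0\le x\le y$, the function $x\mapsto(1-\bar\Phi(y)/\bar\Phi(x))W(y)-(y-x)$ is concave, because $1/\bar\Phi$ is convex. It is nonnegative at both endpoints, which gives (9).

For $x\le\min\{0,y\}$, consider $x\mapsto(\Phi(y)/\Phi(x)-1)W(y)-(y-x)$. Its derivative is at most $1-W(y)W(x)\bar\Phi(x)\le1-4/\pi<0$. It is nonnegative at $\min\{0,y\}$, which again gives (9).

For the second bound, drop the negative term of the divergence. Since $(-\log\bar\Phi)''(t)=1-{\rm Var}(Z\mid Z>t)\le1$ for a standard normal $Z$,

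$${\rm kl}(\Phi(x),\Phi(x+\Delta))\le\bar\Phi(x)\log\frac{\bar\Phi(x)}{\bar\Phi(x+\Delta)}\le\Phi'(x)\Delta+\bar\Phi(x)\frac{\Delta^2}2.$$

The other sign follows by symmetry. ∎

*Proof of Proposition 8.* By Lemma 16, the bit of arm $k$ retains at least a fraction $\bar p_k(\theta)$ of the full divergence to every alternative. This proves the first inequality. Placing each threshold at the median under $\theta$ proves the second.

For sharpness, take $\Theta=\mathbb R^2$, a small $s>0$, and

$$V_1=(1,0),\quad V_2=(0,1),\quad V_{3},V_4=(1-s^2,\pm s),\qquad\theta=(\Delta/s,0).$$

Arm 1 is the unique best arm. Every alternative $\lambda$ satisfies $|\lambda_2|>s\lambda_1$, and hence $|\lambda_2|+s|\lambda_1-\theta_1|\ge\Delta$. Give arms 1 and 2 the weights $s/(1+s)$ and $1/(1+s)$. The Cauchy–Schwarz inequality then yields

$$1/T^*_{\rm full}\ge\frac{\Delta^2}{2(1+s)^2}.$$

The points $\lambda^\pm=(\Delta/s,\pm\Delta)$ lie in the closure of ${\rm Alt}(\theta)$. Against either of them, arm 1 has divergence zero, and arms 3 and 4 have divergence at most $s^2\Delta^2/2$.

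Fix all thresholds at the $\bar p$-quantiles under $\theta$, and take $s^2\le\bar p$. Lemma 16, applied to $\lambda^+$, gives $1/T^*_{\rm fix}\le\bar p\Delta^2/2+\Delta$. For arbitrary thresholds, averaging over $\lambda^+$ and $\lambda^-$ gives $1/T^*_{\rm ad}\le\Delta^2/4+\Delta$. Letting $s\to0$ and $\Delta\to\infty$ completes the proof. ∎

*Proof of Proposition 9.* We use the change-of-measure inequality of Kaufmann et al. (2016). Suppose that $\theta^*$ and $\theta'$ have no common correct answer, and that every action has divergence at most $\rho$ from $\theta^*$ to $\theta'$. Then every PAC strategy with $\delta<1/2$ satisfies $\rho\,\mathbb E_{\theta^*}[\tau]\ge\log(1/(2.4\delta))$.

(a) We use a multiscale law, following the idea behind the lower bounds of Lau & Scarlett (2026) and Luong et al. (2026). Let $P_0(Y=\pm2^j)=c4^{-j}$ for $1\le j\le n$, where the normalizing constant satisfies $3/2\le c\le2$. The variance is $\sigma^2\ge3n$.

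Up to complement and reflection, every nontrivial threshold event is $A=\{Y\ge2^j\}$. Its Fisher information at $\eta=0$ is

$$\frac{{\rm Cov}(Y,\mathbf 1_A)^2}{P_0(A)(1-P_0(A))}\le\frac{(2c\,2^{-j})^2}{c\,4^{-j}/2}\le16.$$

Take two arms with features $\pm1$, and let $\Theta=\{\pm\Delta\}$, $\theta^*=\Delta$, $\epsilon=0$ and $\delta=0.1$. For small $\Delta$, each bit has divergence at most $33\Delta^2$, and the threshold $0$ is nearly balanced.

With full feedback, use the sign of the sum of $\lceil4/(\sigma^2\Delta^2)\rceil$ rewards of arm 1. By the central limit theorem, its error tends to $\Phi(-2)<0.1$ as $\Delta\to0$. The ratio of complexities is therefore at least a constant times $n$.

(b) Let the two arms have laws $N(0,1)$ and $N(-1,1)$ under $\theta^*$, and laws $N(0,\sigma^2)$ and $N(1,1)$ under $\theta'$. The parameter lists the four natural parameters. Take $\Theta=\{\theta^*,\theta'\}$ and $\epsilon<1$.

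For any $\delta$ and all large $\sigma$, one reward of arm 1 suffices: compare $|Y|$ with $\sqrt\sigma$. On the other hand, a bit from arm 1 has divergence

$${\rm kl}(\Phi(\gamma),\Phi(\gamma/\sigma))\le{\rm kl}(\Phi(\gamma),1/2)\le\log2,$$

and a bit from arm 2 has divergence at most $2$. So $\mathcal N_{\rm ad}(\{\theta^*\})\ge\frac12\log(1/(2.4\delta))$, which is unbounded. The medians under $\theta^*$ are balanced thresholds.

(c) Let $u(\theta)\in\mathbb R^K$ be the vector of log-odds. The summed censored Fisher matrix is $\sum_kp_k(1-p_k)\nabla u_k\nabla u_k^\top$, so $u$ is an injective immersion on $\Theta$. Choose a slightly larger closed ball $\Theta'$ whose images still lie in the interior of the natural parameter space.

The inverse function theorem gives smooth local left inverses of $u$ with values in $\Theta'$. By injectivity and compactness, we can shrink their domains so that each inverts $u$ at every point of $u(\Theta)$ in its domain. Combine them by a partition of unity, using the center of the ball away from $u(\Theta)$. The result is a smooth map $\vartheta:\mathbb R^K\to\Theta'$, constant outside a compact set, with $\vartheta(u(\theta))=\theta$ on $\Theta$.

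The density with natural parameter $V_k\vartheta(v)$ satisfies (4), with $\Lambda$ a model-dependent multiple of $1+\|T_y\|$, where $T_y$ is the sufficient statistic. Lemma 13 with $r=K$ therefore draws each reward exactly, at an expected cost that is bounded on $\Theta$. The proofs of Theorems 4 and 6(a) now apply. ∎

## E LIMITATIONS AND FUTURE WORK

The absolute constant in Theorem 6 is large, and we have not optimized it. We bound the expected number of pulls, but not the computation, and we do not prove exponential tail bounds for the stopping time.

With unbalanced fixed thresholds, the factor $1/\bar p_k$ is sharp in the worst case over identification problems. A particular problem can be cheaper, and so can a lattice family: Bernoulli rewards lose nothing under thresholding. For sufficient statistics of dimension at least two, Proposition 9 shows that the price depends on the model. We leave its exact order open.
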